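\documentclass{amsart}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{mathtools,amssymb}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{coro}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{ex}[thrm]{Example}

\newcommand{\an}{\mathrm{an}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Marginal independence structure in subexponential time]{Learning the marginal independence structure of a Gaussian Bayesian network in subexponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

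\begin{document}

\begin{abstract}
We ask how much data is needed to recover the unconditional dependence graph of a linear Gaussian Bayesian network on $n$ nodes when nothing is assumed about the DAG.
Even for well-conditioned networks with randomly perturbed parameters, the two obvious strategies need $2^{\Omega(n)}$ samples: testing each pair for independence, and first learning the Markov equivalence class.
We show that $2^{O(\sqrt{n\log n})}$ samples and arithmetic operations suffice for every DAG.
The algorithm detects dependences whose correlations lie far below the sampling error.
It extends to arbitrary d-separation statements, and we deduce that the statements with conditioning sets in a given family can be learned from subexponentially many samples if and only if the family has subexponential size.
\end{abstract}

\maketitle

\section{Introduction}
A linear Gaussian Bayesian network on a directed acyclic graph (DAG) $\D=(V,E)$ with $n\ge2$ nodes is a random vector $X$ satisfying
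\begin{equation}\label{eqn:sem}
X_q=\sum_{p\in\pa(q)}\beta_{pq}X_p+\varepsilon_q\qquad\text{for all }q\in V,
\end{equation}
where the $\varepsilon_q\sim\mathcal N(0,\omega_q)$ are independent and $\omega_q>0$.
Let $\Sigma$ be its covariance matrix.
Each d-separation $u\perp_\D v\mid S$ forces the conditional covariance $\Sigma_{uv|S}$ to vanish.
The usual goal of causal discovery is to learn all of these statements, that is, the \emph{Markov equivalence class} (MEC) of $\D$.

A more modest goal is to learn the statements with $S=\emptyset$.
They are recorded by the \emph{unconditional dependence graph} $\U^\D$, which joins two nodes when they have a common ancestor \cite{PW94,TIL15,MDMS22}.
Deligeorgaki, Markham, Misra and Solus \cite{DMMS} develop the combinatorics of these graphs, from which one reads off the number of source nodes and their sets of descendants.
They propose $\U^\D$ as a target for systems whose DAG is out of reach, and their search method often beats pairwise independence tests in simulations.
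Such information has since been used to guide score-based learning \cite{BLD26}.

Is $\U^\D$ really easier to learn than the MEC?
With an independence oracle the answer is trivially yes.
With data it is unclear, because correlations decay geometrically along paths.
To certify a long path one must condition on other variables, and in a dense DAG finding the right conditioning sets is the hard part of learning the MEC.

The finite-sample guarantees known to us avoid this difficulty by assumption.
Some assume that the relevant nonzero partial correlations are large \cite{KB07,CDS21}, a \emph{strong faithfulness} condition that is known to be restrictive \cite{URBY13}.
Others assume sparsity or small local separators \cite{vdGB13,SS19}, or equal error variances \cite{GTA22,DKY25}.
The efficient algorithms for coarse features of arbitrary DAGs \cite{WL20,SZU24}, and the recent bounds on the number of tests needed for the MEC \cite{FZU26}, assume that independence tests are answered correctly.

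We make no assumption on $\D$.
In place of faithfulness we perturb the parameters, as in smoothed analysis \cite{ST04}.
For $0<\sigma\le1$, call the parameters $(\beta,\omega)$ \emph{$\sigma$-smoothed} if they are independent random variables with densities at most $1/\sigma$.
They are drawn once, before the sample, and their distribution is unknown to the learner.
For $\kappa\ge1$, call $\Sigma$ \emph{$\kappa$-conditioned} if its eigenvalues lie in $[1/\kappa,\kappa]$.
Logarithms are to base $2$.
Our contributions are as follows.

\subsection*{A subexponential algorithm for every DAG}
Sections~\ref{sec:smoothed}--\ref{sec:algorithm} prove the main result.

\begin{thrm}\label{thrm:main}
There is an algorithm that takes a number $\lambda\ge2$, a sample of size
\[
N=2^{O(\sqrt{n\log\lambda}+\log\lambda)}
\]
and a triple $(u,v,S)$, performs $N^{O(1)}$ arithmetic operations, and declares whether $u\perp_\D v\mid S$, with the following guarantee.
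Let $\D$ be any DAG with $\sigma$-smoothed parameters, let $\cS$ be a fixed nonempty family of subsets of $V$, let $0<\delta<1$, and suppose $\lambda\ge n\kappa|\cS|/(\sigma\delta)$.
Then the probability that $\Sigma$ is $\kappa$-conditioned and the algorithm errs for some $S\in\cS$ and distinct $u,v\notin S$ is at most $\delta$.
\end{thrm}

Taking $\cS=\{\emptyset\}$ gives the case that motivated this work.

\begin{coro}\label{coro:udg}
If $\kappa$, $1/\sigma$ and $1/\delta$ are polynomial in $n$, then for every DAG $\D$ the graph $\U^\D$ can be recovered exactly with $2^{O(\sqrt{n\log n})}$ samples and operations.
\end{coro}

The theorem also covers adaptive queries.
When all its queries are answered correctly, a deterministic constraint-based algorithm uses a family $\cS$ that depends only on $\D$.
So any such algorithm with polynomially many queries, for example that of \cite{SZU24}, can be run within the same bound.
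We know of no earlier $2^{o(n)}$ bound valid for all DAGs, even for a single marginal statement.

\subsection*{Separation from the usual strategies}
In Section~\ref{sec:lower} we show that, in the same model, bivariate testing and recovery of the MEC both need $2^{\Omega(n)}$ samples.
Thus $\U^\D$ is provably easier to learn than the MEC, although pairwise tests do not achieve this.
More generally, the statements with $S\in\cS$ can be learned from $2^{o(n)}$ samples if and only if $|\cS|=2^{o(n)}$ (Corollary~\ref{coro:dichotomy}).

\subsection*{The method}
A node that depends on two independent nodes is an ancestor of neither, and nor are its descendants.
This familiar observation underlies \cite{PW94,WL20,SZU24}.
Our task is to find \emph{all} of those descendants, including the ones too remote to be visibly correlated with anything nearby.
We sort the nodes by the size of their correlations and pick a thin layer, by the pigeonhole argument used in layering techniques such as Baker's \cite{Bak94}.
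Inside that layer we find the structural equations, in blocks, by exhaustive search.
Their residuals are exact noise variables, whose correlations reach further down the graph, and we repeat from there.
Only combinatorial information passes from one round to the next, so errors do not accumulate.

\section{Smoothed Gaussian DAG Models}\label{sec:smoothed}
This section derives the local form of faithfulness that smoothing provides, and uses it to orient edges.

\subsection{Preliminaries}
We write $\pa$, $\an$ and $\de$ for parents, ancestors and descendants, where a node is its own ancestor and descendant, and we put $\fa(q)=\pa(q)\cup\{q\}$.
The subgraph induced on $W$ is $\D[W]$.
The words ``earlier'' and ``later'' refer to a fixed topological order.
We use three standard facts.
\begin{itemize}
\item $u\perp_\D v\mid S$ if and only if $S$ separates $u$ and $v$ in the moral graph of $\D[\an(S\cup\{u,v\})]$, and in that case $\Sigma_{uv|S}=0$ \cite{Lau96}.
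\item The CPDAG of a DAG is computable in polynomial time from its skeleton and v-structures \cite{Meek95}. Its chain components induce subgraphs of the DAG without v-structures \cite{AMP97}.
\item In a connected DAG without v-structures there is a unique source, each $\fa(q)$ is a clique, and each maximal clique has this form. The skeleton is chordal, so its maximal cliques can be listed in polynomial time.
\end{itemize}

Write $X=L\varepsilon$, so that $L_{wq}$ is the total effect of $q$ on $w$.
For linear forms $A,B$ in $\varepsilon$, let $\ip AB$ be their covariance and $A[q]$ the coefficient of $\varepsilon_q$ in $A$.
Let $\Pi_S$ be the orthogonal projection onto the span of $X_S$, and put
\[
R_x^S=X_x-\Pi_SX_x,\qquad \Sigma_{xy|S}=\ip{R_x^S}{R_y^S}=\ip{R_x^S}{X_y}.
\]
In particular, $\Sigma_{xy|S}=0$ if $x\in S$ or $y\in S$.

If $\Sigma$ is $\kappa$-conditioned, then $\omega_q\in[1/\kappa,\kappa]$, $\|L\|\le\kappa$, $\|L^{-1}\|\le\kappa$, and $\Sigma_{qq|S}\ge1/\kappa$ for $q\notin S$.
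Regression coefficients and conditional covariances are then bounded and locally Lipschitz in $\Sigma$, with constants polynomial in $n\kappa$.
We write $f\lesssim_\Lambda g$ if $f\le\Lambda^{O(1)}g$ with an absolute constant in the exponent, and $f\asymp_\Lambda g$ if also $g\lesssim_\Lambda f$.
The subscript is dropped when it is understood.

For $D\subseteq V$ and $b\notin D$, the \emph{auxiliary model} $\M(D,b)$ is the model on $D\cup\{b\}$ in which $X_b\sim\mathcal N(0,1)$ is a source and each $q\in D$ keeps equation~\eqref{eqn:sem}, with the parents outside $D\cup\{b\}$ omitted.

\subsection{Regular conditioning sets}
We cannot hope that nonzero conditional covariances are large.
We ask instead that a small one have small derivatives.

\begin{defn}
A set $S$ is \emph{$\Lambda$-regular} at given parameter values if $|\partial f/\partial\theta|\le\Lambda|f|$ there, for every single parameter $\theta$ and every function $f$ of the form $\Sigma_{xy|S}$ or $R_x^S[q]$.
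Regularity in an auxiliary model is defined in the same way.
\end{defn}

The next lemma allows the sets to depend on the parameters, as they will in our algorithm.

\begin{lemma}\label{lemma:anti}
Consider a family of conditioning sets, each in the original model or in an auxiliary model, that depends measurably on the parameters.
Suppose that, whenever all parameters but one are fixed, at most $s$ different members occur as the remaining parameter varies.
For $\sigma$-smoothed parameters, all members are $\Lambda$-regular except with probability $O(n^4s/(\sigma\Lambda))$.
\end{lemma}

\begin{proof}
Adding $t$ to $\beta_{pq}$ replaces $X$ by $X+tX_pL_{\bullet q}$.
So changing one weight, or one variance, changes the covariance matrix of $(X,\varepsilon)$ by a matrix of rank at most two whose entries have degree at most two in $t$.
Every minor therefore has degree at most four in $t$.
Hence $\Sigma_{xy|S}$, $R_x^S[q]$ and all regression coefficients are rational functions of bounded degree in any one parameter.

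If such a function $f$ is not identically zero and has zeros and poles $z_1,\dots,z_d\in\mathbb C$, listed with multiplicity, then $|f'/f|\le\sum_i|t-z_i|^{-1}$.
Thus $|f'|\le\Lambda|f|$ outside a set of measure $2d^2/\Lambda$.
Condition on all other parameters and take a union bound over the $s$ members and their $O(n^2)$ functions.
Then sum over the at most $n^2$ parameters.
\end{proof}

\begin{lemma}\label{lemma:local}
Let $\Sigma$ be $\kappa$-conditioned and let $S$ be $\Lambda$-regular, where $\Lambda\ge n\kappa$.
With $\lesssim$ meaning $\lesssim_\Lambda$, the following hold for all $x,y,q\in V$.
\begin{enumerate}
\item If $q\notin S$ and $p\in\pa(q)$, then $|\Sigma_{xp|S}|\lesssim|\Sigma_{xq|S}|$.
\item Let $x,y\notin S$ be distinct. Then $|\Sigma_{xy|S}|\gtrsim1$ if $x$ and $y$ are adjacent, or have a common child in $S$, or have a common neighbor outside $S$ that is not a common child.
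\item If $a=\min(|\Sigma_{xq|S}|,|\Sigma_{yq|S}|)$, then $L_{wq}^4\,a^3\lesssim|\Sigma_{xy|S}|$ for all $w\in S\cup\{x,y\}$.
\item If $|L_{wq}|\le\zeta$ for all $w\in S\cup\{x\}$, then $|L_{wq}\Sigma_{xq|S}|\lesssim|\Sigma_{xw|S}|+\zeta$ for all $w\in V$.
\end{enumerate}
Statement (1) also holds in an auxiliary model satisfying the same hypotheses.
\end{lemma}

\begin{proof}
Put $A=R_x^S$, $B=R_y^S$, $\ell=L_{Sq}$ and $\mu_q=\ell^\top\Sigma_{SS}^{-1}\ell$, so that $\mu_q\asymp\|\ell\|^2$.
We have $\partial\Sigma/\partial\omega_q=L_{\bullet q}L_{\bullet q}^\top$ and $\partial\Sigma/\partial\beta_{pq}=L_{\bullet q}\Sigma_{p\bullet}+\Sigma_{\bullet p}L_{\bullet q}^\top$.
Since $A$ and $B$ are orthogonal to $X_S$, the derivatives of the regression coefficients do not contribute to those of $\Sigma_{xy|S}$.
Hence
\begin{align}
\partial\Sigma_{xy|S}/\partial\omega_q&=A[q]B[q],\label{eqn:d1}\\
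\partial\Sigma_{xy|S}/\partial\beta_{pq}&=A[q]\ip{X_p}{B}+B[q]\ip{X_p}{A}.\label{eqn:d2}
\end{align}
Also $A[q]=L_{xq}-\ell^\top\Sigma_{SS}^{-1}\Sigma_{Sx}$, and $L_{\bullet q}$ does not involve $\beta_{pq}$.
This gives $|A[q]-L_{xq}|\lesssim\sqrt{\mu_q}$ and
\[
\partial A[q]/\partial\beta_{pq}=-\mu_q\ip{X_p}{A}-A[q]\,\ell^\top\Sigma_{SS}^{-1}\Sigma_{Sp}.
\]
Finally, \eqref{eqn:sem} gives
\begin{equation}\label{eqn:sum}
\ip{X_q}{A}=\sum_{p\in\pa(q)}\beta_{pq}\ip{X_p}{A}+\omega_qA[q].
\end{equation}
Regularity applied to $A[q]$, followed by \eqref{eqn:sum} for the case $p=q$, yields
\begin{equation}\label{eqn:mu}
\mu_q|\ip{X_p}{A}|\lesssim|A[q]|\qquad\text{for all }p\in\fa(q).
\end{equation}
For $x=q\notin S$ this reads $\mu_q\lesssim|A[q]|$.
Then $|A[q]-1|\lesssim|A[q]|^{1/2}$, and so $|R_q^S[q]|\gtrsim1$.

For (1), take $y=q$, so that $|B[q]|\gtrsim1$.
By \eqref{eqn:d1} we get $|A[q]|\lesssim|\Sigma_{xq|S}|$, and then \eqref{eqn:d2} gives the claim.
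Only the parameters in the equation for $q$ were used, so the argument applies in an auxiliary model.

For (2), if $x\to y$, apply (1) with $p=x$ and $q=y$.
A common neighbor $z\notin S$ that is not a common child is a parent of, say, $y$, so $|\Sigma_{xy|S}|\gtrsim|\Sigma_{xz|S}|\gtrsim1$.
A common child $z\in S$ has $\mu_z\gtrsim1$ because $L_{zz}=1$.
By \eqref{eqn:mu} we then have $|A[z]|,|B[z]|\gtrsim1$, and \eqref{eqn:d1} finishes the case.

For (3), multiply \eqref{eqn:d2} by $A[q]$ and use \eqref{eqn:d1} to get $A[q]^2|\ip{X_p}{B}|\lesssim|\Sigma_{xy|S}|$ for $p\in\pa(q)$.
By \eqref{eqn:sum} for $B$ and \eqref{eqn:d1}, it follows that $A[q]^2a\lesssim|\Sigma_{xy|S}|$.
By \eqref{eqn:mu}, $\mu_q^2a^3\lesssim A[q]^2a$.
Now use $L_{wq}^4\lesssim\mu_q^2$ for $w\in S$, the bound $L_{xq}^4\lesssim A[q]^2+\mu_q^2$, and the symmetry in $x$ and $y$.

For (4), take $y=w$.
Then $|A[q]|\lesssim\zeta$ and $|B[q]-L_{wq}|\lesssim\zeta$.
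So \eqref{eqn:d2} gives $|L_{wq}\ip{X_p}{A}|\lesssim|\Sigma_{xw|S}|+\zeta$ for $p\in\pa(q)$, and we conclude by \eqref{eqn:sum}.
\end{proof}

\subsection{Orienting edges with an instrument}
A long path without v-structures cannot be oriented from its own independences.
It can be oriented if the signal from an outside variable decays along it.
Fix $x\notin S$, put $Y=R_x^S$, and for $q\notin S$ define
\[
e_q=\Pi_{\fa(q)\cup S}Y,\qquad h_q=\|e_q\|.
\]
If $S$ satisfies the hypotheses of Lemma~\ref{lemma:local}, then part (1) of that lemma gives
\begin{equation}\label{eqn:h}
h_q\asymp\max_{w\in\fa(q)}|\Sigma_{xw|S}|\asymp|\Sigma_{xq|S}|.
\end{equation}

\begin{lemma}\label{lemma:instrument}
Consider the original model or an auxiliary model, assumed $\kappa$-conditioned.
Let $\Lambda\ge n\kappa$ and $\eta\le\Lambda^{-c_0}$, where $c_0$ is a sufficiently large absolute constant.
Let $W$ be disjoint from $S\cup\{x\}$, and let $\cL$ be a list of $\Lambda$-regular supersets of $S$.
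Suppose that for each $q\in W$ some $P_q\in\cL$ satisfies
\[
P_q\subseteq\pa(q)\cup S\qquad\text{and}\qquad\|e_q-\Pi_{P_q}Y\|\le\eta.
\]
Given $\cL$, the skeleton on $W$ and the covariance matrix to within $\eta$, one can correctly orient some of the edges on $W$, using $n^{O(1)}|\cL|$ operations, so that $|h_p-h_q|\le2\eta^{1/6}$ for every edge $p-q$ left unoriented.
\end{lemma}

\begin{proof}
We first estimate $e_q$.
Call $P\in\cL$ \emph{$q$-separating} if $q\notin P$ and the estimate of $|\Sigma_{xq|P}|$ is at most $\eta^{1/2}$.
The set $P_q$ qualifies, since $\Sigma_{xq|P_q}=\ip{e_q-\Pi_{P_q}Y}{X_q}$.
For any $q$-separating $P$, Lemma~\ref{lemma:local}(1) shows that $Y-\Pi_PY=R_x^P$ has covariance $\lesssim\eta^{1/2}$ with each $X_w$, $w\in\fa(q)\cup S$.
Therefore
\[
\|\Pi_{\fa(q)\cup S}\Pi_PY-e_q\|\lesssim\eta^{1/2}.
\]
Choose the $q$-separating $P$ with the smallest estimate of $\|\Pi_PY\|^2$.
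Comparing with $P_q$ gives $\|\Pi_PY\|^2-h_q^2\lesssim\eta$, so Pythagoras' theorem gives $\|\Pi_PY-e_q\|\lesssim\eta^{1/4}$.
We thus obtain estimates $\hat h_q$ of $h_q$, and $\hat d(q,w)$ of $d(q,w)\coloneqq|\ip{Y-e_q}{X_w}|$, with errors $\lesssim\eta^{1/4}$.

Now let $p\to q$ be an edge on $W$.
Clearly $d(q,p)=0$.
Since $q\notin P_p$, Lemma~\ref{lemma:local}(1) gives $\|\Pi_{\fa(q)\cup S}R_x^{P_p}\|\lesssim d(p,q)+\eta$.
Projecting $Y=\Pi_{P_p}Y+R_x^{P_p}$, we get
\[
h_q-h_p\lesssim d(p,q)+\eta.
\]
Orient an edge as $v\to w$ if $\hat d(v,w)>\eta^{1/5}$, or if $\hat d(w,v)\le\eta^{1/5}$ and $\hat h_v>\hat h_w+\eta^{1/6}$.
By the two facts just proved, neither condition holds when the true edge is $w\to v$.
On an edge left unoriented both values of $\hat d$ are at most $\eta^{1/5}$, so the two values of $\hat h$ differ by at most $\eta^{1/6}$.
\end{proof}

\section{Probes and Thin Windows}\label{sec:windows}
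We now show how to pass from correlations to exact structural equations.
We first fix the constants, and the event on which the rest of the proof is deterministic.

\subsection{The good event}
In the setting of Theorem~\ref{thrm:main}, put
\[
m=\lceil\sqrt{n\log\lambda}+\log\lambda\rceil,\qquad M=2^m,\qquad\tau_0=M^{-14c},\qquad\zeta=M^{-c'}.
\]
Here $c$ is a sufficiently large absolute constant, and $c'$ is sufficiently large in terms of $c$.
From now on $\lesssim$ means $\lesssim_\lambda$.
\emph{The exponents hidden in this notation never depend on $c$ or $c'$.}

Let $\cS^+=\cS\cup\{\pa(g):g\in V\}$, and note that $\emptyset\in\cS^+$.
A \emph{level function} is a function of the form
\begin{equation}\label{eqn:level}
a_w=\min\big(|\Sigma_{xw|S}|,|\Sigma_{yw|S}|\big),\qquad x,y\in V,\quad S\in\cS^+,
\end{equation}
where $x=y$ is allowed.
A \emph{band} is a set $\{w:s\le a_w<s'\}$ for some level function and some $0\le s\le s'$.

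\begin{lemma}\label{lemma:good}
For an absolute constant $c_1$, the following hold with probability at least $1-\delta/2$.
\begin{enumerate}
\item[(G1)] Every edge has $|\beta_{pq}|\ge\lambda^{-c_1}$, and every $S\in\cS^+$ is $\lambda^{c_1}$-regular.
\item[(G2)] Let $S\in\cS^+$, let $J$ be a subset of a band with at most $m$ nodes, and let $F$ be a band. Let $F'$ consist of the nodes of $F$ whose coefficients in the regression of some $X_q$ on $X_{J\cup F}$ exceed some threshold in absolute value. Then $S\cup J\cup F'$ is $M^{c_1}$-regular.
\item[(G3)] Let $W'$ be a band, let $D$ be the set of descendants of some node in $\D[W']$, and let $b\notin D$. Then $\emptyset$ and all sets $\fa(t)\cap\fa(t')\cap D$ with $t,t'\in D$ are $\lambda^{c_1}$-regular in $\M(D,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on the weights follows from the bound on their densities.
For the rest, fix all parameters but one.
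The absolute values of $O(n)$ rational functions of bounded degree change their relative order at only $O(n^2)$ points.
Hence only $\lambda^{O(1)}$ bands occur as the remaining parameter varies, and for fixed $J$, $F$ and $q$ only $O(n^3)$ sets $F'$ occur.
Apply Lemma~\ref{lemma:anti} with $s=\lambda^{O(1)}$ for (G1) and (G3), and with $s=\lambda^{O(1)}M$ for (G2).
\end{proof}

We take $N=\lceil\zeta^{-15}\rceil$.
If $\Sigma$ is $\kappa$-conditioned, the sample second-moment matrix satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2n^2\kappa^2/N$.
So $\|\hat\Sigma-\Sigma\|_F\le\zeta^7$ except with probability $\delta/2$.
Until the end of Section~\ref{sec:algorithm} we assume this bound, $\kappa$-conditioning, and (G1)--(G3).
All conditional covariances and regression coefficients are then known to within $\zeta^6$.

To \emph{cut} at most $n$ such quantities at a level $\tau\ge\tau_0$, we choose $\tau'\in[\tau,2\tau]$ at distance at least $\tau/(2n+2)$ from the absolute values of their estimates, and keep those above $\tau'$.
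The estimates and the true values then give the same set.
We write $H(\tau)$ for the set obtained by cutting a level function, so that
\[
\{w:a_w\ge2\tau\}\subseteq H(\tau)\subseteq\{w:a_w\ge\tau\}.
\]

\subsection{Probes}
The algorithm uses level functions of two kinds.

\begin{defn}
A \emph{block} is a set $Z$ containing a node $g$ such that $Z\subseteq\de(g)$ and $\pa(Z)\setminus Z=\pa(g)$.
A \emph{probe} is a tuple $(x,y,S,Z)$, with level function \eqref{eqn:level}, of one of the following forms.
\begin{enumerate}
\item A \emph{pair probe} has $S\in\cS$, $x,y\notin S$, $|\Sigma_{xy|S}|\le2\zeta^5$ and $Z=\emptyset$.
\item A \emph{block probe} has $Z$ a block, $x=y\in Z$ and $S=\pa(Z)\setminus Z$.
\end{enumerate}
\end{defn}

\begin{ex}
Take a path $s\to t_1\to\dots\to t_k$ with weights at most $1/2$ in absolute value.
Add a set $B$ of $k$ common parents of all the $t_i$, and then $k$ common children of all these nodes.
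The covariance of $X_s$ and $X_{t_k}$ is exponentially small, and every set separating $t_{k-2}$ from $t_k$ must contain all of $B$ and none of the common children.
For $b\in B$, the pair probe $(s,b,\emptyset,\emptyset)$ has levels that vanish on $B$ and decay along the path.
Once the block $\{t_i\}$ and its parents are known, its probe has levels $\omega_{t_i}|L_{wt_i}|$, so the decay starts afresh at $t_i$.
\end{ex}

\begin{lemma}\label{lemma:probe}
There is an absolute constant $c_2$ such that every probe has the following properties.
\begin{enumerate}
\item If $q\notin Z$ and $a_q\ge\tau_0$, then $q\notin\an(Z)$, we have $|L_{wq}|\le\zeta$ for $w\in S\cup\{x,y\}$, and $|L_{wq}|\,a_q\lesssim a_w+\zeta$ for all $w\in V$.
\item If $p\to q$ and $\max(a_p,a_q)\ge\tau_0$, then $a_p\le\lambda^{c_2}a_q$.
\item For a block probe, $a_w>0$ implies $w\in\de(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
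For a block probe, $X_Z$ is a linear function of $X_S$ and $\varepsilon_Z$.
These are independent, because $S=\pa(g)$ contains no descendant of $Z$.
So $R_x^S$ is a linear form in $\varepsilon_Z$, which proves (3).
A directed path into $Z$ from outside passes through $S$, so by acyclicity no $q\in\de(Z)\setminus Z$ is an ancestor of $Z\cup S$.
This gives the first two claims of (1) for block probes.
For pair probes, Lemma~\ref{lemma:local}(3) gives $L_{wq}^4\lesssim\zeta^5\tau_0^{-3}$, and hence $|L_{wq}|\le\zeta$.
In both cases the last claim of (1) is Lemma~\ref{lemma:local}(4).

Statement (2) follows from Lemma~\ref{lemma:local}(1) once we know that $q\notin S$.
This is clear if $a_q>0$, so suppose $a_p\ge\tau_0$.
For a block probe, $q\in\de(g)$ by (3), so $q\notin S$.
For a pair probe, note that $\partial L_{qp}/\partial\beta_{pq}=1$.
Regularity of $\emptyset$ gives $|L_{qp}|\gtrsim1$, and then (1) applied to $p$ shows that $q\notin S$.
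\end{proof}

\subsection{Learning a thin window}
By Lemma~\ref{lemma:probe}(2), an edge can leave $H(\tau)$ only from a node whose level is close to $\tau$.
The next theorem finds blocks covering all such nodes.

\begin{thrm}\label{thrm:window}
Given a probe, one can compute in $n^{O(1)}M$ operations a level $\tau\in[\tau_0,\lambda^{-5c}]$ and a collection of blocks $C$, together with their sets $\pa(C)\setminus C$.
The level function is positive on these blocks, and they cover
\[
Q\coloneqq H(\tau)\setminus\big(H(2\lambda^{c_2}\tau)\cup Z\big).
\]
\end{thrm}

\begin{proof}
For $\tau=\lambda^{-5cj}$ with $1\le j\le\lceil n/m\rceil$, the bands
\[
W^+=H(\tau\lambda^{-2c})\setminus H(\tau\lambda^{2c})
\]
are disjoint.
Choose $j$ with $|W^+|\le m$.
Since $\lambda^{\lceil n/m\rceil}\le M^2$, we have $\tau\lambda^{-2c}\ge\tau_0$.
Put
\begin{align*}
W'&=H(\tau\lambda^{-c})\setminus H(\tau\lambda^{c}),& W&=W'\setminus Z,\\
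F^+&=V\setminus H(\tau\lambda^{-2c}),& F&=\big(V\setminus H(\tau\lambda^{-c})\big)\cup Z.
\end{align*}
Then $Q\subseteq W\subseteq W^+$, and $W$ is disjoint from $S\cup\{x,y\}$.

\smallskip
\emph{Step 1: a list containing the parent sets.}
For every $q\in W$ and $J\subseteq W^+\setminus\{q\}$, regress $X_q$ on $X_{J\cup F^+}$.
Cut the coefficients on $F^+$ at $\lambda^{-c/2}$ to obtain $F'\subseteq F^+$, and put $S\cup J\cup F'$ in a list $\cL$.
The list has at most $nM$ members, and they are $M^{c_1}$-regular by (G2).

We claim that $P_q\coloneqq\pa(q)\cup S$ belongs to $\cL$.
By Lemma~\ref{lemma:probe}(2), $\pa(q)\subseteq W^+\cup F^+$.
Take $J=\pa(q)\cap W^+$.
Then $\varepsilon_q$ is uncorrelated with $X_J$, and by Lemma~\ref{lemma:probe}(1) its covariances with $X_{F^+}$ are $\lesssim\lambda^{-c}$.
So the regression coefficients differ from the weights in \eqref{eqn:sem} by $\lesssim\lambda^{-c}$.
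Since nonzero weights are $\gtrsim1$, we get $F'=\pa(q)\cap F^+$, as claimed.

Moreover, if $p\in\{x,y\}$ or $p\notin\de(q)$, Lemma~\ref{lemma:probe}(1) gives
\begin{equation}\label{eqn:small}
|\Sigma_{pq|P_q}|=|\ip{R_p^{P_q}}{\varepsilon_q}|\lesssim\zeta.
\end{equation}

\smallskip
\emph{Step 2: the CPDAG of $\D[W]$.}
We run the tests of the PC algorithm \cite{SGS00} on the list.
Say that $P\in\cL$ \emph{separates} $p,q\in W\setminus P$ if the estimate of $|\Sigma_{pq|P}|$ is at most $\zeta^{1/2}$.
By \eqref{eqn:small}, each nonadjacent pair is separated by some member.
The lower bounds of Lemma~\ref{lemma:local}(2) for $\Lambda=M^{c_1}$ are far larger than $\zeta^{1/2}$.
So no adjacent pair is separated, and a common neighbor of a separated pair is a common child exactly when it lies outside the separating set.
We thus obtain the skeleton and v-structures of $\D[W]$, and hence its CPDAG.

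\smallskip
\emph{Step 3: orienting between levels.}
By \eqref{eqn:small}, Lemma~\ref{lemma:instrument} applies to $W$ and $\cL$ with $\Lambda=M^{c_1}$ and $\eta=\zeta^{1/2}$, both for $x$ and for $y$.
Add the resulting orientations to the CPDAG.
Then close under the first two rules of Meek \cite{Meek95}, which orient $v-w$ as $v\to w$ when
\begin{enumerate}
\item[(R1)] $z\to v$ for some $z$ not adjacent to $w$, or
\item[(R2)] $v\to z\to w$ for some $z$.
\end{enumerate}
All orientations obtained are those of $\D$.

Call the connected components of the unoriented edges on $W$ \emph{buckets}.
A bucket $C$ lies in a chain component, so $\D[C]$ has no v-structures and has a unique source $g$.
The set $P_C=(\pa(C)\cap W)\setminus C$ is known, and each $p\in P_C$ is a parent of \emph{every} node of $C$.
Indeed, if $p\to v-w$ with $v,w\in C$, then $p$ and $w$ are adjacent by (R1).
Their edge is oriented since $p\notin C$, and it is not $w\to p$ by (R2).

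Within a bucket, the values $h_q$ for $x$ differ by at most $2n\zeta^{1/12}$, which is negligible compared with $\tau_0$.
The same holds for $y$.
Since $S$ is $\lambda^{c_1}$-regular, \eqref{eqn:h} shows that $a_q\asymp\tau$ throughout any bucket $C$ that meets $Q$.
For such a bucket, Lemma~\ref{lemma:probe} gives
\begin{equation}\label{eqn:bucket}
\pa(C)\subseteq C\cup P_C\cup F,\qquad|L_{wq}|\lesssim\lambda^{-c}\quad(w\in F,\ q\in C).
\end{equation}
All these properties persist when we add correct orientations and close again under (R1) and (R2).

\smallskip
\emph{Step 4: orienting within a level.}
A bucket need not yet be a block, because a node of $F$ may be a parent of $C$ without being a parent of $g$.
Let $C$ be a bucket meeting $Q$.
By \eqref{eqn:bucket} we can write $X_C=BX_C+B'X_{P_C\cup F}+\varepsilon_C$ for matrices $B,B'$ of weights.
Comparing coefficients of $\varepsilon_C$ gives
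\[
(I-B)L_{CC}=I+B'L_{P_C\cup F,\,C}.
\]
No node of $P_C$ descends from $C$, so the last term has norm $\lesssim\lambda^{-c}$.
Hence $\|(I-B)^{-1}\|\le2\kappa$.
With $\Gamma=(I-B)^{-1}B'$ we have
\[
X_C=\Gamma X_{P_C\cup F}+(I-B)^{-1}\varepsilon_C.
\]
By \eqref{eqn:bucket}, regressing $X_C$ on $X_{P_C\cup F}$ gives $\Gamma$, and the covariance matrix $\Psi$ of the last term, with errors $\lesssim\lambda^{-c}$.

Fix $b\in F$, let $\gamma$ be the column of $\Gamma$ indexed by $b$, and put $\rho=\lambda^{-c/100}$.
The model $\M(C,b)$ has covariance matrix
\[
\begin{pmatrix}\Psi+\gamma\gamma^\top&\gamma\\ \gamma^\top&1\end{pmatrix}.
\]
This matrix is $\lambda^{O(1)}$-conditioned, and we know it to within $\rho^{60}$.

Let $\cL_C$ consist of $\emptyset$ and the pairwise intersections of the maximal cliques of $\D[C]$.
These sets are $\lambda^{c_1}$-regular in $\M(C,b)$.
To see this, let $D$ be the set of descendants of $g$ in $\D[W']$.
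It contains $C$, avoids $Z$ by Lemma~\ref{lemma:probe}(1), and avoids $P_C\subseteq\pa(g)$.
Thus $b\notin D$, and $\M(C,b)$ is the restriction of $\M(D,b)$ to an ancestral set, so (G3) applies.

In the rest of this step, graphical notation refers to $\M(C,b)$.
Lemma~\ref{lemma:local}(1), for the node $b$ and the empty conditioning set, gives
\begin{equation}\label{eqn:gamma}
|\gamma_q|\gtrsim1\ \text{ if }b\to q,\qquad|\gamma_p|\lesssim|\gamma_q|\ \text{ if }p\to q\text{ in }C.
\end{equation}
We add orientations in two ways.
\begin{enumerate}
\item[(a)] Orient $p\to q$ whenever $|\hat\gamma_p|\le\rho^3$ and $|\hat\gamma_q|\ge\rho^2$.
\item[(b)] Apply Lemma~\ref{lemma:instrument} in $\M(C,b)$ with $Y=X_b$, list $\cL_C$ and $\eta=\rho^{60}$, to the set $W_b=\{q\in C:|\hat\gamma_q|\le\rho\}$.
\end{enumerate}
Rule (a) is correct by \eqref{eqn:gamma}.
For (b) we must exhibit, for each $q\in W_b$, a set $P\in\cL_C$ with $P\subseteq\pa(q)$ and $e_q=\Pi_PX_b$.

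By \eqref{eqn:gamma}, no node of $\fa(q)$ is a child of $b$.
List the clique $\fa(q)$ in order as $v_1,\dots,v_k=q$.
Let $i$ be the largest index for which $v_i$ has a parent $z\notin\fa(q)$, or $i=0$ if there is none.
Then $i<k$, and we put $P=\{v_1,\dots,v_i\}$.
The span of $X_{\fa(q)}$ is generated by $X_P$ and the variables $\varepsilon_{v_j}$ with $j>i$.
The latter are orthogonal to $X_P$ and $X_b$, so $e_q=\Pi_PX_b$.

If $i=0$, then $P=\emptyset\in\cL_C$.
Otherwise choose maximal cliques $K\supseteq\fa(v_i)$ and $K'\supseteq\fa(v_{i+1})$ of $\D[C]$, both of which contain $P$.
The nodes $z\in K$ and $v_{i+1}\in K'$ are nonadjacent, and any $w\in K\cap K'$ is adjacent to both.
If $w$ were later than $v_{i+1}$, it would form a v-structure with them.
So $w\in\pa(v_{i+1})=P$, and $P=K\cap K'\in\cL_C$.

We apply (a) and (b) for every bucket meeting $Q$ and every $b\in F$, close under (R1) and (R2), and repeat until nothing changes.
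This takes at most $n^2$ rounds.

\smallskip
\emph{Step 5: the final buckets are blocks.}
Let $C$ be a final bucket meeting $Q$.
Suppose that $b\in F$ has a child in $C$ but is not a parent of $g$.
Let $C_b\subseteq C$ be the set of descendants of $b$ in $\M(C,b)$, other than $b$ itself.
It is nonempty and omits $g$, so some unoriented edge joins a node $q\in C\setminus C_b$ to a node $t\in C_b$.
Choose such an edge with $t$ earliest.
Its true direction is $q\to t$.
Since $\gamma_q=0$ and (a) does not apply, $|\hat\gamma_t|<\rho^2$.

Take a shortest directed path $b\to t_0\to\dots\to t_r=t$ in $\M(C,b)$, which has no chords.
By \eqref{eqn:gamma} we have $t_0\notin W_b$, whereas $t_r\in W_b$.
Let $t_i$ be the last node of the path outside $W_b$.
By \eqref{eqn:gamma} and \eqref{eqn:h}, $h_{t_{i+1}}\gtrsim\rho$ and $h_{t_r}\lesssim\rho^2$.
Across an edge left unoriented by (b), $h$ changes by at most $2\rho^{10}$.
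So some edge of the path between $t_{i+1}$ and $t_r$ is oriented, and repeated use of (R1) shows that $t_{r-1}\to t$ is oriented.

Both $q$ and $t_{r-1}$ are parents of $t$ in $\D[C]$, so they are adjacent.
Their edge is $q\to t_{r-1}$ because $q\notin C_b$, and it is oriented by the choice of $t$.
Now (R2) orients $q\to t$, a contradiction.

Hence $\pa(C)\setminus C=\pa(g)$, and $C$ is a block.
By \eqref{eqn:gamma}, this parent set consists of $P_C$ and those $b\in F$ whose estimated column of $\Gamma$ has an entry exceeding $\rho$ in absolute value.
\end{proof}

\section{Recovering the d-Separations}\label{sec:algorithm}
We iterate Theorem~\ref{thrm:window} to compute sets that are closed under taking descendants, and then use these sets to decide d-separation.

\subsection{Following descendants}
Algorithm~\ref{alg:closure} starts from a pair probe and launches a new probe from every node of every block it finds.

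\begin{algorithm}[ht]
\caption{$\mathtt{closure}(x,y,S)$}\label{alg:closure}
$T\coloneqq\emptyset$; put the pair probe $(x,y,S,\emptyset)$ in a queue\;
\While{the queue is nonempty}{
remove a probe and apply Theorem~\ref{thrm:window} to it\;
add $H(\tau)$ and all returned blocks to $T$\;
\For{each returned block $C$ and each unmarked $q\in C$}{
mark $q$ and put $(q,q,\pa(C)\setminus C,C)$ in the queue\;}}
\Return $T$
\end{algorithm}

\begin{lemma}\label{lemma:closure}
Algorithm~\ref{alg:closure} processes at most $n+1$ probes.
Its output $T$ satisfies $\de(T)=T$, contains every common child of $x$ and $y$ outside $S$, and is contained in
\[
\de\big(\{w:\Sigma_{xw|S}\ne0\text{ and }\Sigma_{yw|S}\ne0\}\big).
\]
\end{lemma}

\begin{proof}
Each node is marked at most once, which bounds the number of probes.
A marked node $q$ has $a_q\ge1/\kappa$ for its own probe, so it lies in $H(2\lambda^{c_2}\tau)$ for that probe.
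A node of $T$ that is never marked lies in $H(\tau)\setminus(Q\cup Z)$ for some probe, so it too lies in $H(2\lambda^{c_2}\tau)$.
In both cases Lemma~\ref{lemma:probe}(2) puts its children in $H(\tau)\subseteq T$.

A common child of $x$ and $y$ outside $S$ has level $\gtrsim1$ for the first probe, by Lemma~\ref{lemma:local}(2), so it belongs to $T$.
Finally, every node added to $T$ has positive level for the current probe.
The last claim therefore follows by induction from Lemma~\ref{lemma:probe}(3).
\end{proof}

\subsection{The decision rule}
Algorithm~\ref{alg:decide} starts from the graph returned by pairwise tests.
It deletes the sets found above and then asks whether $u$ and $v$ are still connected.

\begin{algorithm}[ht]
\caption{$\mathtt{separated}(u,v,S)$}\label{alg:decide}
let $\widehat\U$ be the graph on $V\setminus S$ joining $p$ and $q$ when $|\hat\Sigma_{pq|S}|>\zeta^5$\;
$A\coloneqq V$\;
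\For{each pair of distinct nodes $x,y$ nonadjacent in $\widehat\U$}{
$T\coloneqq\mathtt{closure}(x,y,S)$\;
\lIf{$T\cap(S\cup\{u,v\})=\emptyset$}{$A\coloneqq A\setminus T$}}
\Return whether $u$ and $v$ lie in different components of $\widehat\U[A\setminus S]$
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thrm:main}]
The sample size and the failure probability were established in Section~\ref{sec:windows}.
After computing $\hat\Sigma$, Algorithm~\ref{alg:decide} uses $n^{O(1)}M$ operations, and it does not need to know $\cS$.
It remains to prove that its answer is correct.
Let $A_0=\an(S\cup\{u,v\})$.
Every deleted set is closed under descendants and misses $S\cup\{u,v\}$, so $A_0\subseteq A$.

Suppose first that $u$ and $v$ are d-connected given $S$.
Then a path avoiding $S$ joins them in the moral graph of $\D[A_0]$.
Consecutive nodes of this path are adjacent in $\D$ or have a common child $z\in A_0$.
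By Lemma~\ref{lemma:local}(2), they are adjacent in $\widehat\U$ if they are adjacent in $\D$ or if $z\in S$.
Otherwise both are adjacent to $z$ in $\widehat\U$.
So $u$ and $v$ are connected in $\widehat\U[A\setminus S]$.

Suppose now that $u\perp_\D v\mid S$.
Remove $S$ from the moral graph of $\D[A_0]$, color the component of $u$ red, and color the other components blue.
Go through $V\setminus A_0$ in topological order.
Call a node \emph{mixed} if it has a mixed parent or parents of both colors.
Otherwise color it red if it has a red parent, and blue if not.
The nodes that are not mixed form an ancestral set containing $S$, in which no set $\fa(q)$ contains both colors.
Hence $\Sigma_{pq|S}=0$ whenever $p$ is red and $q$ is blue, and $\widehat\U$ has no edge between the two colors.

Every mixed node descends from a mixed node $z$ with a red parent $x$ and a blue parent $y$.
The algorithm computes $T=\mathtt{closure}(x,y,S)$ for this pair.
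A node $w$ with $\Sigma_{xw|S}\ne0$ and $\Sigma_{yw|S}\ne0$ is mixed, and so are its descendants.
By Lemma~\ref{lemma:closure}, $T$ contains $\de(z)$ and consists of mixed nodes, so it is deleted.
Thus $A$ contains no mixed node, and the red node $u$ is disconnected from the blue node $v$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We finish by showing that neither of the usual strategies is subexponential, and that the dependence on $|\cS|$ in Theorem~\ref{thrm:main} cannot be removed.

\subsection{Bivariate tests}
Pairwise testing already fails on a path.

\begin{ex}
Let $\D$ be the path $1\to\dots\to n$, with weights uniform on $[1/4,1/2]$ and variances uniform on $[1,2]$.
Let $\D'$ be obtained by deleting $1\to2$.
Both models are $8$-conditioned, and $1-n$ is an edge of $\U^\D$ but not of $\U^{\D'}$.
Couple the shared parameters.
The two covariance matrices of $(X_1,X_n)$ then differ by $O(2^{-n})$, so the Kullback--Leibler divergence between the two laws is $O(4^{-n})$.
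By Pinsker's inequality, any test that sees only these two variables needs $\Omega(4^n)$ samples to decide this edge with error probability at most $1/3$.
\end{ex}

\subsection{Many conditioning sets}
We use complete DAGs with one edge removed.
The idea of hiding a separating set in a clique appears in the lower bounds on the number of oracle queries in \cite{ZSU24,FZU26}.
Here it gives a lower bound on the number of samples, for all estimators.

\begin{thrm}\label{thrm:lower}
There is an absolute constant $c_3$ with the following property.
Let $n\ge c_3$, and let $\cS$ consist of at least $c_3n^2$ subsets of $V$, each of size at most $n-2$.
Suppose that a procedure decides all statements $u\perp_\D v\mid S$ with $S\in\cS$ correctly with probability at least $1/2$, for every DAG and all $n^{-3}$-smoothed parameters for which $\Sigma$ is always $2$-conditioned.
Then it uses at least $|\cS|^2$ samples.
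In particular, learning the MEC requires $\Omega(4^n)$ samples.
\end{thrm}

\begin{proof}
Some pair $x,y$ is avoided by all members of a subfamily $\cS'$ with $|\cS'|\ge|\cS|/n^2$.
For $S\in\cS'$, order the nodes as $S$, then $x,y$, then the rest, and let $\D_S$ have all forward edges except $x\to y$.
The only set that d-separates $x$ and $y$ in $\D_S$ is $S$.
So the procedure yields an estimator $\hat S$ that is correct under each $\D_S$ with probability at least $1/2$.

Put $s=n^{-3}$.
Draw the weights uniformly from $[-s,s]$ and the variances uniformly from $[1-s,1+s]$.
Let $\Sigma'$ list the entries of $\Sigma$ on or above the diagonal, other than $\Sigma_{xy}$.
Each differs from the corresponding parameter by $O(ns^2)$, and $|\Sigma_{xy}|=O(ns^2)\le s$.
Thus $\Sigma'$ lies in a cube of half-width $s(1+O(ns))$ that does not depend on $S$.
Every matrix with $\Sigma'$ in this cube and $|\Sigma_{xy}|\le s$ is $2$-conditioned.

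The map from the parameters to $\Sigma'$ is injective, because $\Sigma_{xy}=\Sigma_{xS}\Sigma_{SS}^{-1}\Sigma_{Sy}$.
Its Jacobian matrix is block triangular, with determinant
\[
\prod_q\det\Sigma_{\pa(q),\pa(q)}\ge(1-O(ns))^{n^2}=\Omega(1).
\]
The volume of the cube is at most $(1+O(ns))^{n^2}=O(1)$ times that of the parameter cube.
Hence, under every $\D_S$, the law of $\Sigma'$ is at most a constant times the uniform distribution $\nu$ on the cube.

Given $\Sigma'$, let $f_t$ be the density of a sample of size $N$ when $\Sigma_{xy}=t$.
Its Fisher information in $t$ is $O(N)$, so $\int|\partial_tf_t|=O(\sqrt N)$ by the Cauchy--Schwarz inequality.
Since $\sup_{|t|\le s}f_t\le f_0+\int_{-s}^s|\partial_tf_t|\,dt$, we obtain
\[
\frac{|\cS'|}2\le\sum_{S\in\cS'}\Pr\nolimits_{\D_S}(\hat S=S)\le O(1)\,\mathbb E_\nu\int\sup_{|t|\le s}f_t=O(1+s\sqrt N).
\]
For $c_3$ large this gives $\sqrt N=\Omega(n|\cS|)$, and so $N\ge|\cS|^2$.
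For the last claim, take all sets of size at most $n-2$.
\end{proof}

Together, Theorems~\ref{thrm:main} and~\ref{thrm:lower} determine when subexponential learning is possible.

\begin{coro}\label{coro:dichotomy}
Let $\kappa\ge2$ and $\sigma\le n^{-3}$ satisfy $\kappa/\sigma=2^{o(n)}$, and fix $0<\delta\le1/2$.
For each $n$, let $\cS_n$ be a nonempty family of sets of size at most $n-2$.
The d-separations with conditioning sets in $\cS_n$ can be learned for all DAGs from $2^{o(n)}$ samples, in the sense of Theorem~\ref{thrm:main}, if and only if $|\cS_n|=2^{o(n)}$.
In that case $2^{o(n)}$ operations suffice as well.
In particular, the d-separations of order at most $k$ can be learned from $2^{o(n)}$ samples if and only if $k=o(n)$.
\end{coro}

\subsection*{Summary and conclusions}
For well-conditioned networks with smoothed parameters, the marginal independence structure of every DAG can be learned at subexponential cost, while the MEC cannot.
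The result has two limitations.
The constants are large, so the algorithm is not meant for practical use.
The bound also becomes exponential when $\kappa$ is exponential, as can happen in dense DAGs with weights of constant size.
We do not know whether $\sqrt{n\log n}$ is the right exponent, and we have not ruled out that polynomially many samples suffice.
The only exhaustive search in the algorithm is Step~1 of Theorem~\ref{thrm:window}, which makes it the natural place to look for an improvement.

\end{document}
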